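# THE MEMORY NEEDED TO PASS THE LOGARITHMIC EXCITATION LIMIT IN LINEAR REGRESSION WITH BOUNDED FEEDBACK INPUTS

Claude

*Autonomous unpublished manuscript*

Let a system with $d\ge 2$ inputs and one output be described by

$$y_{n+1}=\theta^\tau\varphi_n+w_{n+1},\qquad n\ge1, \tag{1}$$

where $\theta\in\mathbb R^d$ is unknown. The input $\varphi_n$ and the noise $w_n$ are adapted to a filtration $\{\mathscr F_n\}$, so feedback of any kind is allowed. Put $S_n=\sum_{i\le n}\varphi_i\varphi_i^\tau$ and $r_n=1+\operatorname{tr}S_n$. We call the system *$\alpha$-excited* if, for some constant $C_0$, almost surely

$$E(w_{n+1}\mid\mathscr F_n)=0,\qquad E(w_{n+1}^2\mid\mathscr F_n)\le C_0, \tag{2}$$

$$\|\varphi_n\|\le1,\qquad \liminf_{n\to\infty} r_n/n>0, \tag{3}$$

$$\lambda_{\max}(S_n)/\lambda_{\min}(S_n)=O\big((\log r_n)^\alpha\big). \tag{4}$$

Under (3), condition (4) says that $\liminf(\log n)^\alpha\lambda_{\min}(S_n)/n>0$. Persistent excitation is the case $\alpha=0$.

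Two known results lead to our question. The first concerns the stochastic gradient algorithm

$$\theta_{n+1}=\theta_n+(\varphi_n/r_n)(y_{n+1}-\varphi_n^\tau\theta_n). \tag{5}$$

**Theorem 1.** (i) *If $\alpha<1$, then* (5) *is strongly consistent for every $\alpha$-excited system.* (ii) *If $\alpha>1$, there is a vector sequence satisfying* (4) *for which the product of the matrices $I-\varphi_n\varphi_n^\tau/r_n$ does not tend to zero, so that* (5) *fails for some initial value.*

Part (ii) is due to Chen and Guo [1]. Part (i) was obtained for $\alpha\le1/4$ in [2], for $\alpha\le1/3$ in [3], and for $\alpha<1$ by Yao and Zhang [4]. The second result follows from the work of Lai and Wei [5].

**Theorem 2.** *The least squares estimate is strongly consistent for every $\alpha$-excited system, whatever $\alpha$ is.*

Chen and Guo remark that their limit need not bind other algorithms, and least squares does pass it. But least squares stores a matrix, while (5) stores a vector. Does the exponent $1$ belong only to the recursion (5), or to every algorithm that cannot afford a matrix?

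By an *algorithm* we mean any recursion

$$s_{n+1}=F_n(s_n,\varphi_n,y_{n+1},\xi_{n+1}),\qquad \theta_n=G_n(s_n),\qquad s_n\in\{1,\dots,N_n\}, \tag{6}$$

with $s_1$ fixed and $F_n$ Borel. The random number $\xi_{n+1}$ is uniform on $[0,1]$, $\mathscr F_{n+1}$-measurable and independent of $\mathscr F_n\vee\sigma(w_{n+1})$. The clock, the random numbers and the computation are free; only the state is counted.

The algorithm has *memory $B$* if $N_n=O((\log n)^B)$, that is, if it keeps $B\log_2\log n+O(1)$ bits. Thus $B$ counts stored numbers of precision $1/\log n$. Let $B(\alpha,d)$ be the infimum of those $B\ge0$ for which some algorithm with memory $B$ is strongly consistent for all $\alpha$-excited systems (1).

**Theorem 3.** *For all $d\ge2$ and $\alpha>0$,*

$$\max\Big\{\frac{\alpha(d-1)}2,\ \frac{(\alpha-1)^+(d-2)(d-8)}{24}\Big\}-1\ \le\ B(\alpha,d)\ \le\ 7\alpha d+2(\alpha-1)^+d(d+1). \tag{7}$$

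*In particular, if $\alpha(d-1)\ge4$, then up to absolute constant factors*

$$B(\alpha,d)\asymp\alpha d+(\alpha-1)^+d^2 .$$

So the memory needed is linear in $d$ for each fixed $0<\alpha\le1$, and quadratic for each fixed $\alpha>1$. The change occurs exactly at the exponent of [1].

Memory bounds for regression are known for isotropic Gaussian regressors [6, 7] and for finite streams [8]. The closest result is Blanchard's [9]. For feasibility problems of accuracy $\varepsilon\ge\exp(-d^{o(1)})$, algorithms with nearly linear memory need nearly the $\varepsilon^{-2}$ queries of gradient descent, with an exponent that deteriorates as the memory grows. Consistency concerns the opposite regime, in which $d$ is fixed and $\varepsilon\to0$. There, linear memory and polylogarithmically many queries suffice if the oracle repeats its answers [10]; see [11] for lower bounds. Feedback inputs need not repeat themselves, and our proof exploits this.

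We prove the two halves of (7) as Theorems 4 and 5. Like the proof in [1], the lower bound compares the system with an experiment whose data do not involve part of the parameter. As in [8, 9], the data come from a random matrix too large to be stored. We shall move this matrix enough to excite the system, in directions that the algorithm can hardly detect.

Two lemmas are needed. The potential in Lemma 1 is a matrix superharmonic function studied in [12]. In Lemma 2, the decomposition is an affine version of the density-restoring partition of [13], and the Fourier estimate is the usual one for projections of measures [14].

For $d\ge9$ let $k$ be an integer nearest to $(d-5)/6$, and set

$$l=d+1-k,\quad p=l-k-1,\quad q=k+5,\quad D=k(p-q)=k(d-5-3k)\ge\frac{(d-2)(d-8)}{12}. \tag{8}$$

Matrix norms are operator norms. A *box* is a set $Q=\{M_0+AZ:\|Z\|\le1\}$ of $k\times l$ matrices, where $A$ is an invertible $k\times k$ matrix. Its size $|Q|=|\det A|$ is determined by its volume. We write $\mathrm{TV}[\cdot,\cdot]$ for the total variation distance between the laws of two random elements.

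**Lemma 1.** *Let the $k\times l$ matrix $M_1$ have independent $N(0,1)$ entries, and let*

$$M_t=M_{t-1}+\varepsilon_ta_t\zeta_t^\tau,\qquad t\ge2, \tag{9}$$

*where $\varepsilon_t>0$ is a constant, $a_t$ is a random unit vector, and $\zeta_t\sim N(0,I_l)$ is independent of $(M_{t-1},a_t)$. Then, with $c_0$ depending only on $d$,*

$$P(M_t\in Q)\le c_0|Q|^p\quad\text{for every box }Q\text{ and every }t. \tag{10}$$

*Proof.* Let $J(X)=\det(XX^\tau)^{-p/2}$, and let $M_0$ be the centre of $Q$. Since $J(M-M_0)\ge|Q|^{-p}$ on $Q$, it suffices to show $EJ(M_t-M_0)\le c_0$.

Newton's theorem on the potential of a sphere gives, for $u\in\mathbb R^{p+2}$ and $g\sim N(0,I_{p+2})$,

$$E\|u+\varepsilon g\|^{-p}=E\max(\|u\|,\varepsilon\|g\|)^{-p}. \tag{11}$$

Now $\det(XX^\tau)^{1/2}$ is the product of the distances from each row of $X$ to the span of the preceding rows. Each of these spans has codimension at least $l-k+1=p+2$. Project each row on a $(p+2)$-dimensional subspace orthogonal to the preceding rows and apply (11). This gives $EJ(M_1-M_0)\le(E\|g\|^{-p})^k=:c_0<\infty$.

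Next let $X$ have full rank, let $a$ be a fixed unit vector and let $\zeta\sim N(0,I_l)$. We claim that $EJ(X+\varepsilon a\zeta^\tau)\le J(X)$. As $J$ is invariant under left multiplication by orthogonal matrices, we may assume $a=e_k$. Then only the last distance changes, and it is a norm in a space of dimension $p+2$, so the claim follows from (11). Hence $EJ(M_t-M_0)$ does not increase with $t$. ∎

**Lemma 2.** *Let the random matrix $M$ satisfy* (10), *and let the random variable $\sigma$ take at most $N$ values. Let $x,\zeta\sim N(0,I_l)$ be independent of each other and of $(\sigma,M)$. For any $K,L\ge1$ there is a unit vector $a$, a Borel function of $(\sigma,M)$, such that for all $\varepsilon>0$*

$$\mathrm{TV}\big[(\sigma,x,Mx),\,(\sigma,x,Mx+\varepsilon a\zeta^\tau x)\big]\le C\big(\varepsilon^2K^2+NK^{-D}L^{kq}\big)+P(\|M\|>L), \tag{12}$$

*where $C$ depends only on $d$.*

*Proof.* Fix a value $s$ of $\sigma$ and start with the measure $\nu=P(\sigma=s,\,M\in\cdot\,)$. The number $R(\nu)=\sup_Q\nu(Q)/|Q|^q$ is finite by (10). If $R(\nu)>2c_0K^{-D}$, choose a box with

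$$\nu(Q)\ge\tfrac12R(\nu)|Q|^q. \tag{13}$$

Remove the piece $\nu|_Q$ from $\nu$, and repeat with what is left.

By (10) and (13), each chosen box has $|Q|^{p-q}>K^{-D}$, that is, $|Q|>K^{-k}$. The masses of the pieces are therefore bounded below, and the procedure stops. The final remainder gives mass at most $2c_0K^{-D}L^{kq}$ to the box $\{\|M\|\le L\}$. Summed over $s$, the remainders are covered by the last two terms of (12), and on them we take $a=e_1$.

The pieces live on disjoint sets. It is thus enough to find, for each piece normalized to mass one, a constant $a$ for which the distance is at most $C\varepsilon^2K^2$.

Let the box of the piece have centre $M_0$ and matrix $A$. Since $\|A\|\ge|Q|^{1/k}>1/K$, we can choose a unit vector $a$ such that $h=A^{-1}a$ has $\|h\|\le K$. Under the normalized piece, $Z=A^{-1}(M-M_0)$ satisfies $\|Z\|\le1$. By (13) it also satisfies $P(Z\in Q')\le2|Q'|^q$ for every box $Q'$.

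Let $Z'$ be an independent copy of $Z$, and let $u\in\mathbb R^k$ be a unit vector. If $\|(Z-Z')^\tau u\|\le\rho$, then $Z$ lies in the box with centre $Z'$ and matrix $3(I-uu^\tau+\rho uu^\tau)$, whose size is $3^k\rho$. Hence

$$P\big(\|(Z-Z')^\tau u\|\le\rho\big)\le C\rho^q,\qquad\rho>0.$$

Let $\hat f_x$ be the characteristic function of $Zx$ for fixed $x$. Averaging over $x$, we obtain for every $u\in\mathbb R^k$

$$E|\hat f_x(u)|^2=E\exp\big(-\tfrac12\|(Z-Z')^\tau u\|^2\big)\le C\min(1,\|u\|^{-q}).$$

As $q>k+4$, it follows that $E\int(1+\|u\|^4)|\hat f_x(u)|^2du\le C$. So for almost every $x$ the vector $Zx$ has a density $f_x$ in the Sobolev space $H^2$, and $E\|f_x\|_{H^2}^2\le C$. This density vanishes outside the ball of radius $\|x\|$, whence

$$\|\partial_h^2f_x\|_{L^1}\le CK^2\|x\|^{k/2}\|f_x\|_{H^2}.$$

For fixed $x$, the variable $g=\varepsilon\zeta^\tau x$ has mean zero and variance $\varepsilon^2\|x\|^2$. Taylor's formula gives

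$$\|E_gf_x(\cdot-gh)-f_x\|_{L^1}\le\tfrac12\varepsilon^2\|x\|^2\,\|\partial_h^2f_x\|_{L^1}.$$

Averaging over $x$ and using the Schwarz inequality, we get $\mathrm{TV}[(x,Zx),(x,Zx+gh)]\le C\varepsilon^2K^2$. The map $(x,z)\mapsto(x,M_0x+Az)$ turns this into the required bound. ∎

**Theorem 4.** *Let an algorithm have memory $B$ smaller than the left-hand side of* (7). *Let $\eta>0$, and let the noise be iid with any prescribed law of mean zero and finite variance, the zero noise included. Then there are a parameter $\theta$ and a feedback input with $\|\varphi_n\|=1$ such that the system is $\alpha$-excited and $P(\theta_n\to\theta)\le\eta$. The input is randomized and depends on $\theta$ and on the state of the algorithm.*

*Proof.* For the moment let $k\ge1$ and $l\ge2$ be any integers with $k+l=d+1$. For a $k\times l$ matrix $M$, for $x\in\mathbb R^l$ with $x_1\ne0$, and for $z\in\mathbb R^k$, define

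$$\psi_i(M)=(-M_{i2},\dots,-M_{il},e_i^\tau)^\tau\quad(1\le i\le k),\qquad\theta(x,z)=x_1^{-1}(x_2,\dots,x_l,z^\tau)^\tau.$$

If $Mx=z$, then $\theta(x,z)^\tau\psi_i(M)=M_{i1}$.

To *play $M$* on a time interval means to let $\varphi_n$ run cyclically through the vectors $\psi_i/\|\psi_i\|$, with outputs $M_{i1}/\|\psi_i\|+w_{n+1}$. These data depend only on $M$ and the noise. They obey (1) for every $\theta(x,z)$ with $Mx=z$.

For $v=(v',v'')\in\mathbb R^{l-1}\times\mathbb R^k$, put $\bar v=(0,v')\in\mathbb R^l$ and $\Delta(M,v)=\|v''-M\bar v\|$. Then $\Delta(M,v)^2=\sum_i(\psi_i^\tau v)^2$. So if $\|M\|\le L$ with $L\ge1$, playing $M$ on an interval of length $m\ge k$ increases $v^\tau S_nv$ by at least

$$m\,\Delta(M,v)^2/(4kL^2). \tag{14}$$

We shall choose times $1=n_1<n_2<\cdots$ and run two experiments.

- In the *fictitious* experiment, a random matrix $M_t$ is played on $[n_t,n_{t+1})$, and $\sigma_t$ is the state at time $n_t$. The matrix $M_1$ has independent $N(0,1)$ entries. A vector $x\sim N(0,I_l)$ is drawn independently of everything else.
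- In the *real* experiment, $(x,z)$ is drawn once, with the law of $(x,M_1x)$, and $\theta=\theta(x,z)$. A matrix $M_t^*$ with $M_t^*x=z$ is played on $[n_t,n_{t+1})$, and $\sigma_t^*$ is the state at time $n_t$.

It suffices to arrange that the real experiment satisfies (4) almost surely and that

$$\mathrm{TV}\big[(\sigma_t^*,x,z),\,(\sigma_t,x,M_tx)\big]\le\eta\qquad\text{for all }t. \tag{15}$$

Indeed, the first coordinate $x_2/x_1$ of $\theta$ has the Cauchy law, and $x$ is independent of $\sigma_t$. So (15) gives $P(\|\theta_{n_t}-\theta\|\le h)\le h+\eta$ for all $h>0$. By Fatou's lemma, $P(\theta_n\to\theta)\le\eta$. By Fubini's theorem we may then fix a value of $(x,z)$ for which this bound holds, and for which (1) and (4) hold almost surely. We take $\mathscr F_n$ to be generated by the noise and all random numbers used up to time $n$.

*Case 1: $B+1<\alpha(d-1)/2$.* Take $k=d-1$, $l=2$, $n_t=2^{t-1}$ and $M_t\equiv M_1$. At time $n_t$, draw $M_t^*$ from the conditional law of $M_1$ given $(\sigma_t,x,M_1x)$, evaluated at $(\sigma_t^*,x,z)$. By induction, $M_t^*x=z$ almost surely and $(\sigma_{t+1}^*,x,M_t^*)$ has the law of $(\sigma_{t+1},x,M_1)$. Hence the distance in (15) is zero.

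Let $b_t$ be the second column of $M_t^*$, and condition on $(x,z)$. Then $b_t$ is Gaussian with covariance $x_1^2\|x\|^{-2}I$. Given also $\sigma_{t+1}^*$, the vectors $b_t$ and $b_{t+1}$ are independent and have the same law. Put $\nu_s=P(\sigma_{t+1}^*=s,\,b_t\in\cdot\,)$. There are $O(t^B)$ nonzero measures $\nu_s$, each dominated by that Gaussian law. Therefore

$$P(\|b_{t+1}-b_t\|\le\rho)=\sum_s\frac1{\nu_s(\mathbb R^k)}\int\nu_s\{b':\|b'-b\|\le\rho\}\,\nu_s(db)\le C(x)\,t^B\rho^{d-1}.$$

Choose $\beta$ with $2(B+1)/(d-1)<\beta<\alpha$, and let $\rho=t^{-\beta/2}$ and $L=\log t$. By the Borel–Cantelli lemma, for all large $t$ we have $\|b_{t+1}-b_t\|>\rho$ and $\|M_t^*\|,\|M_{t+1}^*\|\le L$.

For a unit vector $v$, let $\Delta$ be the larger of $\Delta(M_t^*,v)$ and $\Delta(M_{t+1}^*,v)$. Then $\rho|v'|\le2\Delta$ and $1\le(1+L)|v'|+\Delta$, so $\Delta\ge\rho/(5L)$. By (14), $\lambda_{\min}(S_n)\ge c\,2^tt^{-\beta}(\log t)^{-4}$ for $n\ge2^{t+1}$. This proves (4).

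*Case 2: $d\ge9$ and $B+1<(\alpha-1)D/2$.* By (8), this covers the remaining possibility. Take $k,l$ as in (8), and choose $\mu,\beta$ with

$$\mu D>B+1,\qquad1+2\mu<\beta<\alpha. \tag{16}$$

The first interval is $[1,2^{j_0})$, with $j_0$ large. For $j\ge j_0$, divide $[2^j,2^{j+1})$ into $L_j=\lceil\log^2j\rceil$ intervals of length at least $2^j/(2L_j)\ge k$. For $t\ge2$, the letter $j$ denotes the index with $n_t\in[2^j,2^{j+1})$.

Define $M_t$ by (9) with $\varepsilon_t=j^{-\beta/2}$ and a fresh $\zeta_t$. Let $a_t$ be the vector given by Lemma 2 for $(\sigma_t,M_{t-1})$, with $K=j^\mu$, $L=L_j$ and $N=O(j^B)$. Lemma 1 shows inductively that Lemma 2 applies.

Let $P_x$ be the orthogonal projection on $x^\perp$, and write

$$M_t=\tilde M_t+\varepsilon_ta_t(P_x\zeta_t)^\tau.$$

Then $\tilde M_tx=M_tx$. Given $x$, the vector $P_x\zeta_t$ is independent of $(\sigma_t,\tilde M_t,a_t)$. For large $j_0$ we have $\sum_t\varepsilon_t^2\le1$, so every entry $X$ of $M_t$ or $\tilde M_t$ satisfies $Ee^{uX}\le e^{u^2}$ for all real $u$. Hence

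$$P(\|M_t\|>L)\le Ce^{-cL^2},\qquad P(\|\tilde M_t\|>L)\le Ce^{-cL^2}. \tag{17}$$

In the real experiment, draw $M_1^*$ from the law of $M_1$ given $x$ and $M_1x=z$. For $t\ge2$, draw $(\tilde M,a)$ from a regular conditional law of $(\tilde M_t,a_t)$ given $(\sigma_t,x,M_tx)$, evaluated at $(\sigma_t^*,x,z)$. If $\tilde Mx\ne z$ or $\|\tilde M\|>L_j$, replace $\tilde M$ by $zx^\tau/\|x\|^2$. Then play

$$M_t^*=\tilde M+\varepsilon_ta(P_x\zeta_t^*)^\tau, \tag{18}$$

with a fresh $\zeta_t^*\sim N(0,I_l)$. Clearly $M_t^*x=z$.

The triples $(\sigma_t^*,x,z)$ form a Markov chain. Apply its $t$-th transition kernel to the law of $(\sigma_t,x,M_tx)$. Without the replacement, the result would be exactly the law of $(\sigma_{t+1},x,M_tx)$. The replacement changes it by at most $P(\|\tilde M_t\|>L_j)$. Lemma 2 bounds the further distance to the law of $(\sigma_{t+1},x,M_{t+1}x)$.

A kernel does not increase total variation, so these errors add up. By (12) and (17), the distance in (15) is at most

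$$C\sum_{j\ge j_0}L_j\big(j^{2\mu-\beta}+j^{B-\mu D}L_j^{kq}+e^{-cL_j^2}\big),$$

with constants independent of $j_0$. By (16), this is below $\eta$ when $j_0$ is large.

It remains to verify (4). Condition on $(x,z)$. By (18) and the Borel–Cantelli lemma, $\|M_t^*\|\le2L_j$ for all large $t$. Let $U_j$ be the set of unit vectors $v$ with $\|v'\|\ge1/(8L_j)$, and put

$$\gamma_j=j^{-\beta/2}|x_1|\big/(16L_j\|x\|).$$

Fix $v\in U_j$. Since the first coordinate of $\bar v$ is zero, $\|P_x\bar v\|\ge\|v'\||x_1|/\|x\|$. So, given the past and $(\tilde M,a)$, the variable $a^\tau(v''-M_t^*\bar v)$ is Gaussian with standard deviation at least $2\gamma_j$. The event $\Delta(M_t^*,v)\le\gamma_j$ therefore has conditional probability less than $1/2$. The probability that it occurs on all $L_j$ intervals of $[2^j,2^{j+1})$ is at most $2^{-L_j}$.

The set $U_j$ contains a $\gamma_j/(6L_j)$-net with $j^{O(1)}$ points, and $\sum_jj^{O(1)}2^{-L_j}<\infty$. Moreover, $\Delta(M,\cdot)$ has Lipschitz constant $3L_j$ when $\|M\|\le2L_j$. So almost surely, for all large $j$, every $v\in U_j$ has $\Delta(M_t^*,v)\ge\gamma_j/2$ on at least one of these intervals. A unit vector outside $U_j$ has $\Delta(M_t^*,v)\ge7/8-1/4$ on all of them.

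By (14), $\lambda_{\min}(S_n)\ge c(x)\,2^jj^{-\beta}L_j^{-5}$ for $n\ge2^{j+1}$. Since $\beta<\alpha$, (4) follows. ∎

For the converse we use a gradient method whose gain matrix is stored coarsely and changed rarely. Accumulating a long sum in a short register by randomization goes back to Morris [15]. Bounding the number of changes by the doubling of a determinant is a device from [16].

**Theorem 5.** *Let $\alpha>0$, and let $B$ exceed the right-hand side of* (7). *Then there is a randomized algorithm with memory $B$, depending only on $\alpha$, $d$ and $B$, that is strongly consistent for every $\alpha$-excited system.*

*Proof.* Fix a small $\delta>0$. For $i\ge1$ put $\Lambda=2^i$, and call $[2^\Lambda,2^{2\Lambda})$ the $i$-th epoch. In this epoch set

$$T=\lfloor\Lambda^{\min(\alpha,1)}/i^2\rfloor,\qquad K=\Lambda^{(\alpha-1)^++\delta},\qquad n_t=2^{\Lambda+ti^2}\quad(0\le t\le T),$$

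$$\eta_1=\Lambda^{-\delta}/K,\qquad\eta_2=\Lambda^{-\alpha-2\delta},\qquad h_1=\eta_1^2\Lambda^{-\delta},\qquad h_2=\eta_2^2\Lambda^{-\delta}.$$

The initial value $\vartheta_0$ is the result of the preceding epoch, projected on the ball of radius $i$ and rounded to a nearest point of $h_2\mathbb Z^d$. On the block $n_{t-1}\le n<n_t$, for $1\le t\le T$, the algorithm reports $\theta_n=\vartheta_{t-1}$ and accumulates

$$R_t=n_t^{-1}\sum_n\varphi_n\varphi_n^\tau,\qquad g_t=n_t^{-1}\sum_n\varphi_n(y_{n+1}-\varphi_n^\tau\vartheta_{t-1}).$$

In doing so it replaces each entry $u$ of each term, the factor $n_t^{-1}$ included, by $h\lfloor u/h+\xi_{n+1}\rfloor$. Here $h=h_1$ for $R_t$ and $h=h_2$ for $g_t$. Denote the results by $\hat R_t$ and $\hat g_t$, and put $\bar R_t=\hat R_t+\eta_1I$. Starting from $H_0=I/K$, define

$$H_t=\begin{cases}H_{t-1},&\text{if }\bar R_t\le H_{t-1},\\H_{t-1}+\bar R_t,&\text{otherwise},\end{cases}\qquad\vartheta_t=\big[\vartheta_{t-1}+H_t^{-1}\hat g_t\big], \tag{19}$$

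where $[\,\cdot\,]$ is rounding to a nearest point of $h_2\mathbb Z^d$. After the last block the algorithm reports $\vartheta_T$. The result of the epoch is $\bar\vartheta=T^{-1}\sum_{t<T}\vartheta_t$.

The state consists of the two accumulators, the current $\vartheta_t$, the partial sum for $\bar\vartheta$, the number $m$ of changes of $H$ so far, and the sum of the corresponding matrices $\hat R_t$. If a stored entry would exceed $i^2$ in absolute value, or if $H_t$ is singular, the epoch is abandoned. The estimate and the result are then zero, as they are before the first epoch and when $T=0$. The number of states is at most

$$i^{O(1)}\,h_1^{-d(d+1)}h_2^{-3d}\,T^d\le i^{O(1)}\Lambda^{2(\alpha-1)^+d(d+1)+7\alpha d+5\delta d(d+4)}.$$

Since $\Lambda\le\log_2n$, the algorithm has memory $B$ when $\delta$ is small.

We first bound the rounding errors. Given $\mathscr F_n$ and $w_{n+1}$, the error made in an entry $u$ has mean zero, modulus at most $h$ and variance at most $h|u|$. Freedman's inequality [17] states the following for a martingale that starts at zero and has increments bounded by $h$: with probability at most $2\exp\{-a^2/(2ha+2b)\}$, its modulus reaches $a$ while the sum of its conditional variances is at most $b$.

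Take $b=hi^2$, with $a=\eta_1/d$ for $R_t$ and $a=\eta_2/d$ for $g_t$. The probability is then at most $2\exp\{-\Lambda^\delta/(4d^2i^2)\}$, and an epoch contains $O(\Lambda)$ accumulations. So almost surely, in all late epochs, each accumulated error stays below its $a$ as long as the corresponding $\sum|u|$ is at most $i^2$.

By (2) and the strong law for martingales, we also have almost surely

$$\sum_{n\le N}|w_{n+1}|=O(N),\qquad\sum_{n\le N}\varphi_nw_{n+1}=O(N^{2/3}).$$

Fix a sample path with all these properties, and let $i$ be large. Since $n_{t-1}/n_t=2^{-i^2}=o(\Lambda^{-\alpha})$, conditions (3) and (4) give

$$c\Lambda^{-\alpha}I\le R_t\le I. \tag{20}$$

Put

$$e_t=\theta-\vartheta_t,\qquad V_t=(Ke_t^\tau H_te_t)^{1/2},\qquad W=2(\|e_0\|+3\Lambda^{-\delta})=O(i).$$

We show by induction on $t$ that the epoch is not abandoned and that $\|e_t\|\le V_t\le W$. Suppose this holds before block $t$. In that block every $\sum|u|$ is at most $\|e_{t-1}\|+O(1)=O(i)$. Hence the accumulators do not overflow, and

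$$R_t\le\bar R_t\le R_t+2\eta_1I,\qquad\|\hat g_t-R_te_{t-1}\|\le2\eta_2. \tag{21}$$

In particular $H_t\ge I/K$ and $H_t\ge R_t$. Each change in (19) at least doubles $\det H$, while $H\le(1+3m)I$ after $m$ changes. So $2^m\le(K(1+3m))^d$, which gives $m=O(i)$.

Let $e'=(I-H_t^{-1}R_t)e_{t-1}$ and $U_t=(Ke'^\tau H_te')^{1/2}$. From $R_tH_t^{-1}R_t\le R_t$ we get $U_t^2\le Ke_{t-1}^\tau(H_t-R_t)e_{t-1}$. By (20) and (21), therefore,

$$U_t^2\le\begin{cases}V_{t-1}^2-cK\Lambda^{-\alpha}\|e_{t-1}\|^2,&\text{if }H_t=H_{t-1},\\(1+2\Lambda^{-\delta})V_{t-1}^2,&\text{otherwise}.\end{cases} \tag{22}$$

The error in $\hat g_t$ and the rounding in (19) give

$$V_t\le U_t+2K\eta_2+(dK\|H_t\|)^{1/2}h_2\le U_t+3\Lambda^{-\delta}/T. \tag{23}$$

It follows that $V_t\le(1+2\Lambda^{-\delta})^{m/2}(\|e_0\|+3\Lambda^{-\delta})\le W$. All stored entries are thus $O(i)$, and the induction is complete.

By (23), $V_t^2\le U_t^2+6\Lambda^{-\delta}W/T$. Inserting (22) and summing over $t$, we obtain

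$$cK\Lambda^{-\alpha}\sum_{t:\,H_t=H_{t-1}}\|e_{t-1}\|^2\le V_0^2+2m\Lambda^{-\delta}W^2+6\Lambda^{-\delta}W\le3W^2.$$

Since $KT\sim\Lambda^{\alpha+\delta}/i^2$ and $m/T\to0$, convexity yields

$$\|\theta-\bar\vartheta\|^2\le\Big(\frac{3\Lambda^\alpha}{cKT}+\frac mT\Big)W^2=o(1)\,W^2.$$

Once $i\ge\|\theta\|$, the projection does not increase the error. So the initial error of the next epoch is at most $o(1)\|e_0\|+o(1)$. Hence $W\to0$ as $i\to\infty$. As $\|\theta_n-\theta\|\le W$ throughout the epoch, $\theta_n\to\theta$. ∎

Theorems 4 and 5 give (7). If $\alpha(d-1)\ge4$, the maximum in (7) is at least $2$, so subtracting $1$ costs at most a factor $2$. Also $(d-2)(d-8)\ge7d^2/81$ for $d\ge9$, while $(\alpha-1)^+d^2\le8\alpha d$ for $d\le8$. This proves the last assertion of Theorem 3.

*Remark 1.* Theorem 4 requires no linearity, continuity or gradient structure of the algorithm. It does require a finite state, so it says nothing about exact real registers. At $\alpha=1$, Theorem 5 concerns the algorithm (19); the behaviour of (5) itself at that exponent is not treated here.

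*Remark 2.* We leave two questions open. (i) For fixed $\alpha>1$, the limit points of $B(\alpha,d)/((\alpha-1)d^2)$ as $d\to\infty$ lie between $1/24$ and $2$. Does the limit exist, and what is it? (ii) The input in Theorem 4 has $d$ free components and reacts to the state of the algorithm. Does the quadratic bound survive for inputs fixed in advance, or for regressors formed from the delayed values of a single input and output?
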